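# Sharp Concentration Bounds for Random Sampling of the Quadratic Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random vector sampling of the quadratic numerical range is studied for a $2\times2$ block matrix $\mathcal A$ whose smaller diagonal block has size $n$. The probability that a sampled pair of points has Hausdorff distance more than $r\|\mathcal A\|$ from the normalized traces of the diagonal blocks is shown to be at most an absolute constant times $e^{-nr^2/2}$. This improves the exponent $\beta nr^4$ of Jacob, Vorberg and Wyss. For $n\ge4$ and $r\le4/3$ the worst-case probability equals $e^{-nL(r)}/(1+r\sqrt n)$ up to absolute constant factors, where $L$ is Vajda's function. For blocks of equal size, $L(r)$ is the worst-case exponential rate exactly when $r\le r_*\approx1.3476$. For the one-sided distance, any number $k$ of blocks of size at least $n$ and fixed $0<r<2$, the bound $k\,e^{-nL(r)+o(n)}$ is proved, and its rate is optimal.

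## 1 Introduction

Enclosures of the spectrum are useful whenever eigenvalues are too expensive or too ill-conditioned to be computed. The classical enclosure, the numerical range, is convex and therefore cannot separate parts of the spectrum. The quadratic numerical range (QNR) of Langer and Tretter [9] can. For
$$\mathcal A=\begin{bmatrix}A&B\\C&D\end{bmatrix}\quad\text{on}\quad\mathcal H_1\oplus\mathcal H_2=\mathbb C^{n_1}\oplus\mathbb C^{n_2},$$
it collects the eigenvalues of
$$M_{x,y}=\begin{bmatrix}a_x&b_{y,x}\\c_{x,y}&d_y\end{bmatrix}=\begin{bmatrix}\langle Ax,x\rangle&\langle By,x\rangle\\\langle Cx,y\rangle&\langle Dy,y\rangle\end{bmatrix}$$
over all unit vectors $x\in\mathcal H_1$, $y\in\mathcal H_2$. See [15] for the theory, [16] for the extension to more blocks and [10] for the recent discovery that the QNR may have holes.

The simplest way to draw this set is to choose $x$ and $y$ independently and uniformly at random. Jacob, Vorberg and Wyss [8] designed a more efficient algorithm and explained why sampling performs poorly. With $n=\min\{n_1,n_2\}$ and an unspecified absolute constant $\beta>0$, their Theorem 5.5 states that
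$$\mathbb P\big(d_H(\sigma(M_{x,y}),\sigma(\mathbb EM))>r\|\mathcal A\|\big)\le32\,e^{-\beta nr^4}.\tag{1}$$
We know of no later improvement of (1).

The power $r^4$ can be lowered to $r^2$ by combining the estimates in [8] with the elementary Lemma 2.1 below, but this still leaves the true size of the probability open. We prove that it is at most an absolute constant times $e^{-nr^2/2}/(1+r\sqrt n)$, where neither the power $2$ nor the constant $1/2$ can be improved. For $n\ge4$ and $r\le r_1<r_*\approx1.3476$, its supremum over $\mathcal A$ is
$$\frac{e^{-nL(r)}}{1+r\sqrt n},\qquad L(r)=\frac{r^2}2+\frac{r^4}{36}+O(r^6),$$
up to factors depending only on $r_1$. The threshold $r_*$ cannot be raised: beyond it, for $n_1=n_2$, a collision of the two eigenvalues produces a strictly smaller exponential rate. No such threshold occurs for the one-sided distance from the sampled points to $\sigma(\mathbb EM)$, which we treat for any number of blocks.

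The closest sharp results concern a single Hermitian block, for which $\langle Ax,x\rangle$ is a Dirichlet weighted sum. For such sums, sub-Gaussian bounds are given in [12], exponential rates in [6, 13] and two-sided Gaussian-type bounds in [2]. Concentration for one non-normal block is studied in [5]. For general matrix-valued concentration inequalities see [1, 7]. The difficulty here is to add non-normality and coupling without losing anything in the exponent. For two blocks this is achieved by a determinant inequality which balances the fluctuation of $a_x$ against that of $b_{y,x}$.

Section 2 reduces the problem to the entries of $M_{x,y}$ and introduces $L$. The upper bounds are proved in Section 3, and Section 4 provides the examples showing their optimality. Section 5 deals with the block numerical range.

A few conventions are used throughout. For $T\in\mathbb C^{m\times m}$ we write $\tau(T)=\operatorname{trace}(T)/m$ and $\Re T=(T+T^*)/2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $K,K'\subset\mathbb C$ we put $\operatorname{dist}(K,K')=\sup_{z\in K}\inf_{z'\in K'}|z-z'|$, and $d_H(K,K')$ is the larger of $\operatorname{dist}(K,K')$ and $\operatorname{dist}(K',K)$. Random unit vectors are uniform and independent. The squared moduli of the coordinates of such a vector in $\mathbb C^m$ are distributed as $\eta_j/(\eta_1+\dots+\eta_m)$ with independent standard exponential variables $\eta_j$, and these ratios are independent of the sum.

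## 2 The Sampled Matrix and the Rate Function

By [8, Proposition 5.1], $\mathbb EM=\operatorname{diag}(\tau(A),\tau(D))$. We abbreviate $\Delta=d_H(\sigma(M_{x,y}),\sigma(\mathbb EM))$. Both matrices have norm at most $\|\mathcal A\|$, so $\Delta\le2\|\mathcal A\|$.

**Lemma 2.1.** *We have $\Delta\le\max\{|a_x-\tau(A)|,|d_y-\tau(D)|\}+\max\{|b_{y,x}|,|c_{x,y}|\}$.*

*Proof.* The eigenvalues satisfy $(\lambda_1-a_x)(\lambda_2-a_x)=-b_{y,x}c_{x,y}$ and $\lambda_1-a_x=d_y-\lambda_2$. They can therefore be labelled so that $|\lambda_1-a_x|=|\lambda_2-d_y|\le|b_{y,x}c_{x,y}|^{1/2}$. ∎

**Definition 2.2.** Let $\operatorname{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. *Vajda's function* [17] is
$$L(r)=\min_{0\le p\le1-r/2}\operatorname{kl}(p,p+r/2),\qquad0<r<2.$$

Pinsker's inequality says that $L(r)\ge r^2/2$. The expansion in the introduction and the following parametrization can be found in [4]. We include a proof of the latter because its ingredients are needed later. For $\theta>0$ put
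$$s=\coth\theta-\frac1\theta,\qquad\omega=1+\theta s,\qquad\rho=\theta(1-s^2),\qquad\psi=\omega-1+\log\frac{\sinh\theta}\theta,$$
and $f(\alpha)=\theta e^{-\theta\alpha}/\sinh\theta$. Then
$$f(\pm1)=\omega\mp\theta,\qquad\log f(\alpha)=\omega-1-\psi-\theta\alpha.\tag{2}$$

**Lemma 2.3.** *The map $\rho:(0,\infty)\to(0,2)$ is an increasing bijection, and $L(r)\ge\theta r-\psi(\theta)$. Equality holds for $r=\rho(\theta)$, and then $L(r)=\operatorname{kl}(p,q)$ with $q=(1+s)/2$ and $p=qf(1)=q-r/2$. In particular, $L$ is convex, continuous and strictly increasing.*

*Proof.* We have $\rho=(1-f(1))(1+s)$, where $f(1)=2\theta/(e^{2\theta}-1)$ decreases from $1$ to $0$ and $s$ increases from $0$ to $1$. Apply $\log y\le y-1$ to $y=qf(1)/p$ and $y=(1-q)f(-1)/(1-p)$. By (2) this gives
$$\operatorname{kl}(p,q)\ge2\theta(q-p)-\psi$$
for all $p,q\in(0,1)$, and at the endpoints by passing to the limit. For the stated pair both values of $y$ equal $1$. ∎

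Define $\theta_*$ by $s(\theta_*)=1/2$ and put $r_*=\rho(\theta_*)=\frac34\theta_*$. Numerically $\theta_*\approx1.7968$ and $r_*\approx1.3476$. In particular, $8/5<\theta_*<2$ and $4/3<r_*<3/2$.

## 3 Sharp Concentration for Random Sampling

We begin with Hermitian forms. The exponential factor in the next lemma is the known Chernoff bound for Dirichlet sums, cf. [13]. Retaining the denominator is in the spirit of [14, 2].

**Lemma 3.1.** *Let $K\in\mathbb C^{m\times m}$ be Hermitian with $\|K\|\le1$, let $m\ge n$, and let $\omega I-\theta K$ be positive definite. Then for all $t\in\mathbb R$,*
$$\mathbb P(\langle Kx,x\rangle>t)\le\frac{e^{-nJ}}{\max\{1,\sqrt n\,(t-\tau(K))\}},\qquad J=\theta t+1-\omega+\frac1m\log\det(\omega I-\theta K).$$

*Proof.* Let $k_j$ be the eigenvalues of $K$. If $t\le\tau(K)$, then $\log y\le y-1$ gives $J\le0$. If $t\ge\max k_j$, the probability vanishes. In the remaining case, the function $u\mapsto\sum_j\log(1-u(k_j-t))$ has an interior maximum on $[0,1/(\max k_j-t))$. At this point the positive numbers $g_j=(1-u(k_j-t))^{-1}$ satisfy
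$$g_j-1=ug_j(k_j-t),\qquad\sum g_j=m,\qquad\sum g_jk_j=mt,\qquad\prod g_j\le1.$$
Put $Z=\sum(g_j-1)\eta_j$. Substituting $g_j\eta_j$ for $\eta_j$, we get
$$\mathbb P(\langle Kx,x\rangle>t)=\mathbb P\Big(\sum(k_j-t)\eta_j>0\Big)=\Big(\prod g_j\Big)\,\mathbb E\big[e^{-Z}\mathbf 1_{Z>0}\big].$$

The density of $Z$ is a convolution of log-concave densities and hence log-concave. A log-concave density with variance $v$ is bounded by $v^{-1/2}$, see [11, Lemma 5.5(a)]. Moreover,
$$m(t-\tau(K))=\sum(g_j-1)k_j\le\sqrt{m\operatorname{Var}Z}.$$
So the last expectation is at most $1/\max\{1,\sqrt m(t-\tau(K))\}$.

Finally, $y\le e^{y-1}$ gives $\prod g_j(\omega-\theta k_j)\le e^{m(\omega-\theta t-1)}$, that is, $\prod g_j\le e^{-mJ}$. Thus $\prod g_j\le(\prod g_j)^{n/m}\le e^{-nJ}$. ∎

For the next two results we fix $\theta_1\in(0,\theta_*)$ and choose $\nu$ and $\mu$ with
$$\frac14<\nu<\min\Big\{\frac{1-s(\theta_1)}2,\frac1{2\theta_*}\Big\},\qquad\mu=\frac{1-s(\theta_1)}2-\nu>0.$$
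The following lemma shows that a multiple of $I-TT^*$ can be added to $\Re T$ at no cost in the worst-case exponent. This term will absorb the off-diagonal entry.

**Lemma 3.2.** *Let $0<\theta\le\theta_1$ and let $T\in\mathbb C^{m\times m}$ have norm at most $1$ and eigenvalues $z_1,\dots,z_m$. Put $K=\Re T+\nu\theta(I-TT^*)$. Then $\|K\|\le1$, the matrix $\omega I-\theta K$ is positive definite, and*
$$\frac1m\log\det(\omega I-\theta K)\ge\omega-1-\psi-\theta\,\Re\tau(T)+\frac{\mu\theta^2}{8m}\sum_j\big(1-(\Re z_j)^2\big).$$

*Proof.* Since $\nu\theta\le1/2$, we have $-I\le K\le I-\frac12(I-T)(I-T)^*\le I$. Completing the square yields
$$\omega I-\theta K=\kappa I+YY^*,\qquad Y=\sqrt\nu\,\theta T-\frac I{2\sqrt\nu},\qquad\kappa=1-\frac1{4\nu}+\theta^2\Big(\frac s\theta-\nu\Big).$$
The function $s/\theta=\sum_{j\ge1}2/(\theta^2+\pi^2j^2)$ is decreasing, so $s/\theta\ge1/(2\theta_*)>\nu$. Hence $\kappa>0$.

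Choose an orthonormal basis in which $T$ is triangular. By the Cauchy–Binet formula,
$$\det(\kappa I+YY^*)=\sum_{|S|=|S'|}\kappa^{m-|S|}|\det Y_{S,S'}|^2\ge\prod_j(\kappa+|Y_{jj}|^2),$$
where the inequality keeps only the terms with $S=S'$. With $\alpha_j=\Re z_j\in[-1,1]$,
$$\kappa+|Y_{jj}|^2\ge\kappa+(\Re Y_{jj})^2=\omega-\theta\alpha_j-\nu\theta^2(1-\alpha_j^2).$$

Now consider $P(\alpha)=\omega-\theta\alpha-\frac{1-s}2\theta^2(1-\alpha^2)$. By (2), $P(\pm1)=f(\pm1)$ and $P'(1)=f'(1)$. The Hermite interpolation formula gives, for $\alpha\in[-1,1]$ and some $\xi$,
$$f(\alpha)-P(\alpha)=\tfrac16f'''(\xi)(\alpha+1)(\alpha-1)^2\le0.$$
Since $f\le f(-1)<4$ on $[-1,1]$, it follows that
$$\kappa+|Y_{jj}|^2\ge f(\alpha_j)+\mu\theta^2(1-\alpha_j^2)\ge f(\alpha_j)\Big(1+\frac{\mu\theta^2}4(1-\alpha_j^2)\Big).$$
Take logarithms and use (2) together with $\log(1+y)\ge y/2$ for $y\in[0,1]$. ∎

**Proposition 3.3.** *There is a constant $C_*$, depending only on $\theta_1$, such that for $\|\mathcal A\|\le1$, $0<\theta\le\theta_1$ and $\frac34\theta\le r\le2\theta$,*
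$$\mathbb P\big(|a_x-\tau(A)|+|b_{y,x}|>r\big)\le\frac{C_*}{1+r\sqrt n}\,e^{-n(\theta r-\psi(\theta))}.$$

*Proof.* Let $N=n\theta^2$. If $N<1$, the right-hand side is at least $C_*/(3e^2)$ because $\psi\ge0$. We may therefore assume $N\ge1$.

By unitary invariance, $|b_{y,x}|=\|B^*x\|\sqrt W$, where $W$ is independent of $x$ and distributed as the squared modulus of one coordinate of $y$. Thus
$$\mathbb EW^l=\frac{l!}{n_2(n_2+1)\cdots(n_2+l-1)}\le\frac{l!}{n^l}.$$
Put $U=1+nW/(4\nu)$. As $4\nu>1$, the expectation $\mathbb E[(1+U)e^U]$ is bounded in terms of $\nu$. From $AA^*+BB^*\le I$ we obtain
$$|b_{y,x}|\le\nu\theta(1-\|A^*x\|^2)+\frac W{4\nu\theta}.\tag{3}$$

Let $K_\varphi$ be the matrix of Lemma 3.2 for $T=e^{i\varphi}A$. For all $\varphi$ in an arc of length $2/\sqrt N$, which depends on $x$,
$$\Re\big(e^{i\varphi}(a_x-\tau(A))\big)\ge\Big(1-\frac1{2N}\Big)|a_x-\tau(A)|.$$
On the event in question, (3) and $r/(2N)\le1/(n\theta)$ show that these $\varphi$ satisfy
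$$\langle K_\varphi x,x\rangle>t_\varphi:=\Re(e^{i\varphi}\tau(A))+r-\frac U{n\theta}.$$
By Fubini's theorem, the probability to be estimated is at most
$$\frac{\sqrt N}2\int_0^{2\pi}\mathbb P(\langle K_\varphi x,x\rangle>t_\varphi)\,d\varphi.\tag{4}$$

We condition on $W$ and apply Lemma 3.1. Since $r-\nu\theta\ge\theta/4$, its denominator is at least
$$\max\{1,\sqrt N/4-U\}\ge\frac{\sqrt N}{4(1+U)}.$$
Let $\varphi_j$ be arguments of the eigenvalues of $A$, chosen arbitrarily for zero eigenvalues. Lemma 3.2 gives
$$nJ\ge n(\theta r-\psi)-U+\frac{\mu N}{8n_1}\sum_j\sin^2(\varphi+\varphi_j).$$
By convexity of the exponential function, (4) is therefore at most
$$2\,\mathbb E[(1+U)e^U]\;e^{-n(\theta r-\psi)}\int_0^{2\pi}e^{-\mu N\sin^2(\varphi)/8}\,d\varphi.$$
The integral is at most an absolute constant times $(\mu N)^{-1/2}$, and $1+r\sqrt n\le3\sqrt N$. ∎

**Theorem 3.4.** *Let $\mathcal A$ be any block matrix on $\mathbb C^{n_1}\oplus\mathbb C^{n_2}$ and $n=\min\{n_1,n_2\}$.*

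*(a) With an absolute constant $C_0$, we have for all $r>0$*
$$\mathbb P\big(d_H(\sigma(M_{x,y}),\sigma(\mathbb EM))>r\|\mathcal A\|\big)\le C_0\,\frac{e^{-nr^2/2}}{1+r\sqrt n}.$$

*(b) Let $0<r_1<r_*$. With a constant $C_1$ depending only on $r_1$, we have for all $0<r\le r_1$*
$$\mathbb P\big(d_H(\sigma(M_{x,y}),\sigma(\mathbb EM))>r\|\mathcal A\|\big)\le C_1\,\frac{e^{-nL(r)}}{1+r\sqrt n}.$$

*Proof.* We may assume $\|\mathcal A\|=1$. By Lemma 2.1, the event $\{\Delta>r\}$ is covered by four events of the type in Proposition 3.3. They belong to $\mathcal A$ and $\mathcal A^*$, each with both orders of the two spaces. Hence, for $\theta$ and $r$ as in that proposition,
$$\mathbb P(\Delta>r)\le\frac{4C_*}{1+r\sqrt n}\,e^{-n(\theta r-\psi(\theta))}.\tag{5}$$
For (b), take $\theta_1=\rho^{-1}(r_1)$ and $\theta=\rho^{-1}(r)$. Then $\frac34\theta\le r\le\theta$ and $\theta r-\psi(\theta)=L(r)$.

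For (a), take $\theta_1=8/5$. If $r\le\rho(\theta_1)$, use (b) and Pinsker's inequality. If $\rho(\theta_1)\le r\le2$, use (5) with $\theta=\theta_1$. The function $\theta_1r-\psi(\theta_1)-r^2/2$ is concave in $r$. It is nonnegative at $r=\rho(\theta_1)$ by Pinsker's inequality, and at $r=2$ because $\psi(8/5)=1.131\ldots<6/5$. So it is nonnegative in between. For $r>2$ the event is empty. ∎

**Remark 3.5.** With probability at least $1-\delta$, all points produced by $N$ samples lie within distance $\|\mathcal A\|\sqrt{2\log(C_0N/\delta)/n}$ of $\{\tau(A),\tau(D)\}$. The radius obtained from (1) decays only like $n^{-1/4}$.

## 4 Examples and Optimality

Let $\mathcal P_{n_1,n_2}(r)$ be the supremum of $\mathbb P(\Delta>r)$ over all $\mathcal A$ of norm $1$ with the given block sizes.

For a random unit vector in $\mathbb C^n$ and $1\le j<n$, the squared norm $X$ of its first $j$ coordinates has density $\frac{j(n-j)}n\binom nj u^{j-1}(1-u)^{n-j-1}$. Put $p'=j/n$. By [3, Lemma 17.5.1] we have $\binom nj p'^j(1-p')^{n-j}\ge(8np'(1-p'))^{-1/2}$, so the density at $u$ is at least
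$$\sqrt{2np'(1-p')}\;e^{-n\operatorname{kl}(p',u)}.\tag{6}$$

**Lemma 4.1.** *For $n\ge4$ and $0<r\le r_*$ there is a diagonal matrix $A\in\mathbb C^{n\times n}$ with diagonal entries $\pm1$ such that*
$$\mathbb P(a_x-\tau(A)>r)\ge c_0\,\frac{e^{-nL(r)}}{1+r\sqrt n},$$
*where $c_0>0$ is absolute. For any fixed $r\in(0,2)$ the same holds for all large $n$, with $c_0$ depending on $r$.*

*Proof.* Take $p,q$ from Lemma 2.3, and let $A=\operatorname{diag}(I_j,-I_{n-j})$ with $j=\max\{1,\lfloor np\rfloor\}$. Then $|p'-p|\le1/n$ and $p'\ge p/2$. The event is $X>q':=p'+r/2$.

For $r\le r_*$ and $n\ge4$ we have $p\ge2/(e^4-1)$, $q\le3/4$ and $q'\le\max\{3/4,1/4+r_*/2\}<1$. So $p,q,p',q'\in[2c,1-2c]$ for an absolute $c>0$. For fixed $r\in(0,2)$ and $n\ge1/p$, this holds with $c$ depending on $r$.

On $[c,1-c]^2$ the function $\operatorname{kl}$ is Lipschitz, and $\partial_u\operatorname{kl}(p',u)=(u-p')/(u(1-u))$. With $h=c/(\sqrt n(1+r\sqrt n))$ we get, for $u\in[q',q'+h]$,
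$$n\operatorname{kl}(p',u)\le nL(r)+O(1)+O(nh(r+h))=nL(r)+O(1),$$
where the constants depend only on $c$. Integrate (6) over this interval. ∎

**Theorem 4.2.** *(a) For $n\ge4$ and $0<r\le r_1<r_*$,*
$$c_0\,\frac{e^{-nL(r)}}{1+r\sqrt n}\le\mathcal P_{n_1,n_2}(r)\le C_1\,\frac{e^{-nL(r)}}{1+r\sqrt n}.$$

*(b) For $0<r\le r_*$ we have $-\frac1n\log\mathcal P_{n,n}(r)\to L(r)$ as $n\to\infty$. For $r_*<r<2$ the upper limit of this sequence is strictly smaller than $L(r)$.*

*Proof.* We may assume $n_1=n$. Take $A$ from Lemma 4.1, $B=0$, $C=0$ and $D=\tau(A)I$. Then $\Delta=|a_x-\tau(A)|$. Together with Theorem 3.4 this proves (a) and the limit for $r<r_*$. At $r=r_*$, Lemma 4.1 still applies, and the matching upper estimate follows from the monotonicity of $\mathcal P_{n,n}$ and the continuity of $L$.

Now let $r>r_*$, so that the pair in Lemma 2.3 has $q>3/4$. Put $w_t=2rt/(p(q-t))$. At $t=0$, the function $\operatorname{kl}(p,q-t)-p\log(1-w_t)$ has value $L(r)$ and derivative
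$$-\frac r{2q(1-q)}+\frac{2r}q<0.$$
Hence there are arbitrarily small $t>0$ and $w>w_t$ such that, with $q'=q-t$,
$$L':=\operatorname{kl}(p,q')-p\log(1-w)<L(r).$$
Put $\delta=q'-p=r/2-t$, and define $\varphi\in(0,\pi/2)$ and $a,b,h$ by
$$\tan\varphi=\frac{\sqrt{pq'w}}\delta,\qquad a=(1+\cos\varphi)q'-1,\qquad b=\sqrt{pq'w}\,\sin\varphi,$$
$$p\cos\varphi+(1-p)h=a+2b.$$
As $t,w\to0$, the number $h$ tends to $(2q-1-p)/(1-p)\in(-1,1)$. Fix $t$ and $w$ so small that $|h|\le1$. With $j=\lfloor np\rfloor$, the matrix
$$\mathcal A=\left[\begin{array}{cc|cc}\cos\varphi\,I_j&0&\sin\varphi\,I_j&0\\0&-I_{n-j}&0&0\\\hline-\sin\varphi\,I_j&0&\cos\varphi\,I_j&0\\0&0&0&hI_{n-j}\end{array}\right]$$
has norm $1$.

Let $x',y'$ consist of the first $j$ coordinates of $x,y$. The variables $X=\|x'\|^2$, $Y=\|y'\|^2$ and $W=|\langle x',y'\rangle|^2/(XY)$ are independent, and
$$a_x=(1+\cos\varphi)X-1,\qquad d_y=Y\cos\varphi+(1-Y)h,\qquad b_{y,x}c_{x,y}=-XYW\sin^2\varphi.$$
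At $(X,Y,W)=(q',p,w)$ the matrix $M_{x,y}$ has the double eigenvalue $a+b$. Its distance from $\lim_n\tau(A)=(1+\cos\varphi)p-1$ is
$$\delta+\sqrt{\delta^2+pq'w}>\delta+\sqrt{\delta^2+2rt}=r.$$
By continuity, $\Delta>r$ for all large $n$ whenever $(X,Y,W)$ lies in a fixed small neighborhood of that point. The densities of $X$ and $Y$ are bounded below by (6), and $W$ has density $(j-1)(1-u)^{j-2}$. The neighborhood therefore has probability at least $e^{-nL'-o(n)}$. ∎

**Remark 4.3.** Since $L(r)/r^2\to1/2$ as $r\to0$, the power and the constant in the exponent of Theorem 3.4(a) are optimal. The exact rate for the Hausdorff distance when $r>r_*$ is not determined here.

## 5 Concentration for the Block Numerical Range

Let $\mathcal A=[A_{ij}]$ act on $\mathcal H_1\oplus\dots\oplus\mathcal H_k$, where $n_j=\dim\mathcal H_j\ge n$. Its block numerical range consists of the eigenvalues of $M_x=[\langle A_{ij}x_j,x_i\rangle]$ for unit vectors $x_j\in\mathcal H_j$. For random vectors put $G=M_x-\mathbb EM$. As $\mathbb EM=\operatorname{diag}(\tau(A_{jj}))$ is normal, the Bauer–Fike theorem gives
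$$\operatorname{dist}(\sigma(M_x),\sigma(\mathbb EM))\le\|G\|.$$
The bounds on $\|G\|$ below thus control this one-sided distance. Throughout the section we normalize $\|\mathcal A\|\le1$, so that $\|G\|\le2$. We start with a fully explicit estimate.

**Theorem 5.1.** *For all $k,n\ge1$ and $r>0$, we have $\mathbb P(\|G\|>r)\le4k\,e^{-n(r-\log(1+r))}$.*

*Proof.* Let $I_j$ index the coordinates of $\mathcal H_j$, and let $z_\alpha$ be independent standard complex Gaussian variables. Put $g_j=(z_\alpha)_{\alpha\in I_j}/\sqrt{n_j}$, $x_j=g_j/\|g_j\|$ and $Q=[\langle A_{ij}g_j,g_i\rangle]-\mathbb EM$.

On polynomials in the Gaussian $L^2$ space we use the usual annihilation operators $a_\alpha=\partial/\partial\bar z_\alpha$ and $b_\alpha=\partial/\partial z_\alpha$. They satisfy $z_\alpha=a_\alpha+b_\alpha^*$ and
$$\bar z_\alpha z_\beta-\delta_{\alpha\beta}=a_\alpha^*b_\beta^*+b_\alpha a_\beta+a_\alpha^*a_\beta+b_\beta^*b_\alpha.$$
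Accordingly, multiplication by $Q$ splits as $Q_++Q_-+Q_a+Q_b$. Let $\mathcal F_l$ be spanned by the products of $l$ operators $a^*$ and $l$ operators $b^*$ applied to $1$. These spaces are orthogonal, and for $\phi\in\mathcal F_l$,
$$\sum_\alpha\|a_\alpha\phi\|^2=\sum_\alpha\|b_\alpha\phi\|^2=l\|\phi\|^2,\qquad\|b_\alpha^*\phi\|^2=\|\phi\|^2+\|b_\alpha\phi\|^2.$$

For unit vectors $\phi\in\mathcal F_l^k$ and $\chi\in\mathcal F_{l+1}^k$, the bound $\|\mathcal A\|\le1$ gives
$$|\langle Q_+\phi,\chi\rangle|=\Big|\sum_{i,j}\sum_{\alpha\in I_i,\,\beta\in I_j}\mathcal A_{\alpha\beta}\Big\langle\frac{b_\beta^*\phi_j}{\sqrt{n_j}},\frac{a_\alpha\chi_i}{\sqrt{n_i}}\Big\rangle\Big|\le\frac{\sqrt{(l+n)(l+1)}}n.$$
The same bound holds for $Q_-:\mathcal F_{l+1}^k\to\mathcal F_l^k$ by taking adjoints, and the same argument gives $\|Q_a\|\le l/n$ on $\mathcal F_l^k$. For $Q_b$ we estimate block by block, using $\|A_{ij}^{\mathsf T}\|\le1$. For unit vectors $\phi,\chi\in\mathcal F_l^k$, the Cauchy–Schwarz inequality yields
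$$|\langle Q_b\phi,\chi\rangle|\le\frac1n\sum_{i,j}\Big(\sum_{\alpha\in I_i}\|b_\alpha\phi_j\|^2\Big)^{1/2}\Big(\sum_{\beta\in I_j}\|b_\beta\chi_i\|^2\Big)^{1/2}\le\frac ln.$$
All of this applies equally to $Q^*$.

Let $\mathcal J$ be the symmetric tridiagonal matrix with $\mathcal J_{ll}=2l$ and $\mathcal J_{l,l+1}=\sqrt{(l+n)(l+1)}$ for $l\ge0$. By the recurrence for Laguerre polynomials, $(\mathcal J^m)_{00}=\mathbb E(\Sigma-n)^m$ with $\Sigma=\eta_1+\dots+\eta_n$. In particular, these moments are nonnegative. Expanding each factor into its four parts, we find
$$\mathbb E\operatorname{trace}(Q^*Q)^m\le k\,n^{-2m}(\mathcal J^{2m})_{00}.$$
Hence, for $0\le t<n$,
$$\mathbb E\cosh(t\|Q\|)\le k\,\mathbb Ee^{t(\Sigma/n-1)}=k\,e^{-t}(1-t/n)^{-n}.$$
By Jensen's inequality this also holds for $\tilde Q=\mathbb E[Q\mid x]$. With $H(u)=u-\log(1+u)$ and $t=nu/(1+u)$, we get $\mathbb P(\|\tilde Q\|>u)\le2ke^{-nH(u)}$.

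It remains to compare $\tilde Q$ with $G$. Let $\gamma_j=\mathbb E\|g_j\|=\Gamma(n_j+\frac12)/(\sqrt{n_j}\,\Gamma(n_j))$. The sequence $\Gamma(m+\frac12)^2/((m-\frac14)\Gamma(m)^2)$ tends to $1$, and its consecutive ratios are $1-1/(16m^3+12m^2)$. So $1-\frac1{4n}\le\gamma_j^2\le1$. We have $\tilde Q_{jj}=G_{jj}$ and $\tilde Q_{ij}=\gamma_i\gamma_jG_{ij}$ for $i\ne j$. With $\Xi=\operatorname{diag}(\gamma_j^{-1})$,
$$G=\Xi\tilde Q\Xi-(\Xi^2-I)\operatorname{diag}(\tilde Q),\qquad\|G\|\le\frac{4n+1}{4n-1}\|\tilde Q\|.$$
We may assume $r\le2$. For $u=\frac{4n-1}{4n+1}r$ we then have $n(H(r)-H(u))\le2/3$, and $2e^{2/3}<4$. ∎

To reach the exact rate we integrate by parts on the product of spheres, a technique used for matrix concentration in [7]. Let $\mathcal L=\sum_j\frac1{4n_j}\nabla_j^2$, where $\nabla_j^2$ is the Laplace–Beltrami operator of the $j$-th sphere. Spherical harmonics of degrees one and two have eigenvalues $-(2n_j-1)$ and $-4n_j$ under $\nabla_j^2$. Thus $\mathcal LG+G=\Lambda G^o+G^o\Lambda$, where $\Lambda=\operatorname{diag}(\frac1{4n_j})$ and $G^o$ is the off-diagonal part of $M_x$. Since $\|G^o\|\le2$,
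$$\|\mathcal LG+G\|\le1/n.\tag{7}$$

**Lemma 5.2.** *For $0<r<2$, we have $\mathbb P(\|G\|>r+5/n)\le(3n)^{4k}e^{-nL(r)}$.*

*Proof.* Fix unit vectors $u,v\in\mathbb C^k$. Put $\hat u=(u_jx_j)_j$, $\hat v=(v_jx_j)_j$ and $\xi=\Re\langle M_xu,v\rangle=\Re\langle\mathcal A\hat u,\hat v\rangle$. The spherical gradient $\nabla_j\xi$ is the tangential part of
$$\bar u_j(\mathcal A^*\hat v-\xi\hat u)_j+\bar v_j(\mathcal A\hat u-\xi\hat v)_j.$$
Both $\mathcal A^*\hat v-\xi\hat u$ and $\mathcal A\hat u-\xi\hat v$ have squared norm at most $1-\xi^2$, so $\sum_j\|\nabla_j\xi\|^2\le4(1-\xi^2)$. With $m=\mathbb E\xi+1/n$ and $t\ge0$, (7) gives
$$\mathbb E[(\xi-m)e^{t\xi}]\le-\mathbb E[e^{t\xi}\mathcal L\xi]\le\frac tn\,\mathbb E[(1-\xi^2)e^{t\xi}].$$
By Jensen's inequality, the nondecreasing function $g(t)=\mathbb E[\xi e^{t\xi}]/\mathbb Ee^{t\xi}$ therefore satisfies $n(g-m)\le t(1-g^2)$.

If $\mathbb P(\xi>m+r)>0$, there is $t_1>0$ with $g(t_1)=m+r<1$. Markov's inequality at $t_1$ yields
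$$-\log\mathbb P(\xi>m+r)\ge\int_0^{t_1}tg'(t)\,dt\ge n\int_m^{m+r}\frac{y-m}{1-y^2}\,dy.$$
The last integral equals $\operatorname{kl}(\frac{1+m}2,\frac{1+m+r}2)\ge L(r)$.

Finally, let $u,v$ run through a $1/n$-net of the unit sphere with at most $(3n)^{2k}$ points. Some pair satisfies $\Re\langle Gu,v\rangle\ge\|G\|-4/n$, and a union bound completes the proof. ∎

Our aim is to replace $(3n)^{4k}$ by a factor linear in $k$. Put
$$X=\begin{bmatrix}0&G\\G^*&0\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}0&\mathcal A\\\mathcal A^*&0\end{bmatrix},$$
and let $V$ be the isometry $(u,v)\mapsto(\hat u,\hat v)$. Then $X=V^*\mathcal BV-\mathbb E[V^*\mathcal BV]$. Let $w_a$ be an orthonormal eigenbasis of $X$ with eigenvalues $\lambda_a$.

Each index $j$ corresponds to two coordinates of $\mathbb C^k\oplus\mathbb C^k$. Let $p_{ja}$ be the squared norm of these two coordinates of $w_a$, and let $q_{ja}$ be the squared norm of the component of $\mathcal BVw_a$ in $\mathcal H_j\oplus\mathcal H_j$. Then
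$$\begin{gathered}\sum_jp_{ja}=1,\qquad\sum_ap_{ja}=2,\qquad\sum_jq_{ja}\le1,\\ q_j:=\sum_aq_{ja}=\sum_i\big(\|A_{ji}x_i\|^2+\|A_{ij}^*x_i\|^2\big)\le2n_j.\end{gathered}\tag{8}$$
The last inequality holds because $q_j$ is the squared Frobenius norm of a contraction of rank at most $2n_j$.

**Lemma 5.3.** *Fix $0<r_1<r_2<2$ and $\ell,\zeta>0$, and put $R=4\ell+8$. Call $j$ bad if $q_j>Rn_j/n$ or $\sum_{\lambda_a\ge r_2}p_{ja}>\zeta$. For large $n$ and $k\le e^{n\ell}$,*
$$\mathbb P(j\text{ is bad})\le e^{-n\ell}+e^{-nL(r_1)+o(n)},$$
*uniformly in $j$, $k$, the block sizes and $\mathcal A$.*

*Proof.* For $0\le K\le I$ on $\mathbb C^m$ and $0\le t\le m$, the representation by exponential variables and Jensen's inequality give
$$\mathbb Ee^{t\langle Kx,x\rangle/2}\le\det\Big(I-\frac{tK}{2m}\Big)^{-1}\le e^{\operatorname{trace}K}.\tag{9}$$
Put $\epsilon=1/\log n$ and $s_{li}=\|A_{li}x_i\|$, so that $\sum_ls_{li}^2\le1$. We use (9) to estimate the failure probabilities of three conditions.

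(i) $q_j\le Rn_j/n$. By (8), $q_j/2$ is a sum of independent forms as in (9) with total trace at most $n_j$. The condition fails with probability at most $e^{n_j(1-R/4)}\le e^{-n(\ell+1)}$.

(ii) For every $i$, $\sum_{l\ne i}|G_{li}|^2/\max\{\epsilon,s_{li}\}^2\le R$. Given $x_i$, the summands are independent forms as in (9) with total trace at most $\epsilon^{-2}$. The failure probability is at most $k\exp(\epsilon^{-2}-nR/2)$.

(iii) $s_{li}<\epsilon$ whenever $\|A_{li}\|_F^2\le n_i/n^2$. For nonzero blocks take $K=A_{li}^*A_{li}/\|A_{li}\|_F^2$ and $t=n_i$. The failure probability is at most $k^2\exp(1-n^2\epsilon^2/2)$.

We impose (ii) and (iii) for $\mathcal A^*$ as well. For large $n$, all conditions hold outside an event of probability at most $e^{-n\ell}$. Assume from now on that they hold.

Call $l$ a successor of $i$ if $l=i$, $\|A_{li}x_i\|\ge\epsilon$ or $\|A_{il}^*x_i\|\ge\epsilon$. Each index has at most $1+2\epsilon^{-2}$ successors. By (iii) and $\sum_l\|A_{li}\|_F^2\le n_i$, together with the same facts for $\mathcal A^*$, they belong to a deterministic list of length at most $1+2n^2$.

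Fix $d\in\mathbb N$ with $r_2^d\sqrt{\zeta/2}\ge2r_1^d$. Let $S$ be the set of indices reachable from $j$ in at most $d$ successor steps. Then $|S|\le m:=(1+2\epsilon^{-2})^d$, and $S$ belongs to a deterministic family of at most $(1+2n^2)^{dm}$ sets of size at most $m$. Let $G_S$ and $X_S$ be the compressions of $G$ and $X$ to these indices, extended by zero.

Form a matrix $Y$ from $X$ as follows. In the block $G$, keep the entries $(l,i)$ with $l=i$ or $s_{li}\ge\epsilon$ and set the others to zero. In the block $G^*$, apply the same rule with $\mathcal A^*$. By (ii) and the Cauchy–Schwarz inequality, the columns of $Y$ have $\ell^1$ norm at most $2+\sqrt R\le R$. The columns of $X-Y$ have Euclidean norm at most $\sqrt R\,\epsilon$. For either coordinate vector $e$ belonging to $j$, therefore,
$$\|X^de-Y^de\|\le\sum_{i=0}^{d-1}\|X^{d-1-i}(X-Y)Y^ie\|\le dR^d\epsilon.$$
The vectors $e,Ye,\dots,Y^de$ are supported in $S$, so the same estimate holds with $X_S$ in place of $X$. Thus
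$$\|X^de\|\le\|G_S\|^d+2dR^d\epsilon.$$

If $j$ is bad, one of the two vectors $e$ satisfies $\|X^de\|\ge r_2^d\sqrt{\zeta/2}\ge2r_1^d$. For large $n$ this forces $\|G_S\|>r_1+5/n$. Apply Lemma 5.2 to the compression of $\mathcal A$ associated with each set in the deterministic family. The total probability is at most
$$(1+2n^2)^{dm}(3n)^{4m}e^{-nL(r_1)}=e^{-nL(r_1)+o(n)}.\qquad∎$$

**Theorem 5.4.** *(a) For $0<r'<r<2$ there is $n_*$, depending only on $r$ and $r'$, such that*
$$\mathbb P\big(\operatorname{dist}(\sigma(M_x),\sigma(\mathbb EM))>r\big)\le\mathbb P(\|G\|>r)\le k\,e^{-nL(r')}$$
*for every $k$, all block sizes $n_j\ge n\ge n_*$ and all $\|\mathcal A\|\le1$.*

*(b) For $0<r<2$ there is $c_r>0$ such that, for all large $n$ and every $k$, some matrix of norm $1$ with $k$ diagonal blocks of size $n$ satisfies*
$$\mathbb P\big(\operatorname{dist}(\sigma(M_x),\sigma(\mathbb EM))>r\big)\ge c_r\min\{1,\,k\,n^{-1/2}e^{-nL(r)}\}.$$

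*Proof.* For (b), take the direct sum of $k$ copies of the matrix in Lemma 4.1 and use independence.

For (a), choose $r'<r_1<r_2<r$ and put $\ell=L(r)$. We may assume $k\le e^{n\ell}$. With $R=4\ell+8$, set
$$t=\frac{n\ell}{r-r_2},\qquad\delta=\frac{8(R+2)}{nr_2},\qquad\zeta=\frac{nr_2}{8t}e^{-t\delta},\qquad\Phi(\lambda)=\frac1{1+e^{-t(\lambda-r)}}.$$
The numbers $t\delta$ and $\zeta$ do not depend on $n$. We have $0\le\Phi'\le t\Phi$ and $\Phi(r_2)\le e^{-n\ell}$, so the divided differences of $\Phi$ lie in $[0,t]$. Distinguishing the cases $|\lambda-\lambda'|\ge\delta$ and $|\lambda-\lambda'|<\delta$, we also find
$$\Phi[\lambda,\lambda']\le\frac{\Phi(\lambda)+\Phi(\lambda')}\delta+te^{t\delta}\big(\mathbf 1_{\lambda\ge r_2}\Phi(\lambda')+e^{-n\ell}\big).\tag{10}$$

For a tangent vector $h$ of the $j$-th sphere, let $V_h(u,v)=(u_jh,v_jh)$. Then
$$\langle(\partial_hX)w_a,w_b\rangle=\langle V_hw_a,\mathcal BVw_b\rangle+\langle\mathcal BVw_a,V_hw_b\rangle.$$
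The first term has the form $\langle h,z\rangle$ with $\|z\|^2\le p_{ja}q_{jb}$, and the second is analogous. Summing over a real orthonormal basis of the tangent space gives
$$\sum_h|\langle(\partial_hX)w_a,w_b\rangle|^2\le4(p_{ja}q_{jb}+p_{jb}q_{ja}).$$
By the Daleckii–Krein formula,
$$\operatorname{trace}\big(\partial_hX\,\partial_h\Phi(X)\big)=\sum_{a,b}\Phi[\lambda_a,\lambda_b]\,|\langle(\partial_hX)w_a,w_b\rangle|^2.$$
Hence (7) and integration by parts yield
$$\mathbb E\sum_a\Big(\lambda_a-\frac1n\Big)\Phi(\lambda_a)\le-\mathbb E\operatorname{trace}\big(\Phi(X)\mathcal LX\big)\le\mathbb E\sum_j\frac2{n_j}\sum_{a,b}\Phi[\lambda_a,\lambda_b]\,p_{ja}q_{jb}.\tag{11}$$

Write $T=\operatorname{trace}\Phi(X)$. As $X$ has $2k$ eigenvalues in $[-2,2]$, the left-hand side of (11) is at least $(r_2-1/n)\mathbb ET-8ke^{-n\ell}$. On the right, each bad index contributes at most $8t$ by (8). By (8) and (10), the other indices together contribute at most
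$$\Big(\frac{2(R+2)}{n\delta}+\frac{2te^{t\delta}\zeta}n\Big)T+8kte^{t\delta}e^{-n\ell}=\frac{r_2}2T+8kte^{t\delta}e^{-n\ell}.$$
With Lemma 5.3 we arrive at
$$\Big(\frac{r_2}2-\frac1n\Big)\mathbb ET\le8k(1+te^{t\delta})e^{-n\ell}+8t\sum_j\mathbb P(j\text{ is bad})\le k\,e^{-nL(r_1)+o(n)}.$$
The largest eigenvalue of $X$ is $\|G\|$, and $\Phi(r)=1/2$. Thus $\mathbb P(\|G\|>r)\le2\,\mathbb ET$, and the claim follows from $L(r_1)>L(r')$. ∎

**Remark 5.5.** For every fixed $k$, in particular for the QNR, Theorem 5.4 and the continuity of $L$ show that the worst-case exponential rate of the one-sided distance is $L(r)$ on the whole interval $0<r<2$. The transition at $r_*$ in Theorem 4.2 is therefore caused only by the other half of the Hausdorff distance.
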